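# Minimax Optimal Rankings for Fair and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing for demographic parity ranks the members of each group by a fitted score and sends equal ranks to equal predictions. Under a robust loss, the score is normally fitted with that same loss. We show that this choice is suboptimal and find an optimal one. The price of a score is the worst-case ratio between the risk of its best post-processing and the smallest fair risk. For the absolute and Huber losses, the robust regression function has price exactly 3, whereas the minimum over all scores is exactly 2. The minimum is attained by training with a loss whose derivative is the signed square root of the evaluation loss. This rule is optimal for every symmetric convex loss whose derivative is bounded and concave on the positive half-line. It is also optimal for every quantile loss. For the absolute loss it prescribes $|t|^{3/2}$, the only optimal convex training loss. For the absolute, Huber and quantile losses, we also determine the exact trade-off between price and breakdown point.

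## 1. Introduction

### 1.1. Background and Motivation

Cui, Ji, Su and Zhao (2026) enforce demographic parity (DP) under a robust loss in three steps. They fit the risk minimizer $f^*$, compute its rank within each group, and learn a common quantile function to apply to these ranks. They prove that the result is optimal among fair predictors that preserve the ranking of $f^*$.

This leaves the ranking itself unexamined. Only the order of the fitted values is used, so the first step could be carried out with any loss. **Which loss should one train with, in order to be fair and accurate under a given robust loss?**

For squared error, one should train with squared error. Robust losses behave differently. Parity forces some predictions away from their optimal values, and it is cheapest to move individuals whose outcomes often lie in the required direction. A conditional median ignores an outcome that has probability 49%. A conditional mean overreacts to a distant outcome that has probability 1%. We identify the exact optimum between these extremes.

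### 1.2. Our Contributions

**(i) An Optimal Ranking.** We compute the smallest price among all real-valued functionals of the conditional law of the response. One formula gives an optimal score for every Huber-type loss and every quantile loss. The only distributional assumption is a finite first moment.

**(ii) The Price of Robust Training.** Ranking by $f^*$ has price 3 rather than 2 under the least absolute deviation (LAD) and Huber losses. Under the quantile loss, its price is $1+1/\min(\tau,1-\tau)$ rather than $1+1/(2\sqrt{\tau(1-\tau)})$. For the LAD and quantile losses, the optimal convex training loss is unique.

**(iii) Robustness and Estimation.** Under the LAD and Huber losses, the smallest price of a score with breakdown point at least $\varepsilon$ is $\max\{2,(1+\varepsilon)/(1-\varepsilon)\}$. We also give a finite-sample risk bound with the optimal leading constant.

### 1.3. Related work

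**Fair Regression.** Chzhen et al. (2020) and Le Gouic et al. (2020) showed that ranking by the conditional mean is exactly optimal for squared error. Feng et al. (2026) obtained exact optimality for general losses under two structural conditions: one scalar determines the conditional law, and the conditional risk has a negative mixed derivative. Wang et al. (2026) treat approximate parity under similar conditions. Cui et al. (2026) compare only with rank-preserving predictors. We impose neither condition and compare with all fair predictors. Our negative statement for the Cauchy and Tukey losses reflects the familiar failure of monotone transport for concave costs (McCann, 1999).

**Distortion in Social Choice.** The closest antecedent concerns distributed facility location on a line, where each district is summarized by one point. There the median gives distortion 3 and no rule beats 2 (Filos-Ratsikas & Voudouris, 2021). The interquartile mean attains 2 (Filos-Ratsikas et al., 2023). For LAD, our problem reduces to essentially the inequality that governs their two-district instances, which explains why the constants agree. On two-point laws, our LAD score is the mean of the proportional-to-squares lottery of Anshelevich and Postl (2017). Those bounds concern sums of distances. Our main upper bound covers losses that violate the triangle inequality and are not homogeneous, and it needs a different argument.

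## 2. Preliminaries

### 2.1. Robust Regression

Let $X$ be the covariates, $S$ a sensitive attribute with finitely many values, and $Y$ a response with $\mathbb E|Y|<\infty$. Let $\mathcal P$ be the set of laws on $\mathbb R$ with a finite first moment, and let $P_{x,s}$ be the conditional law of $Y$. For the loss $L(a,y)=\rho(a-y)$, write
$$\ell_P(a)=\int\rho(a-y)\,P(dy),\qquad \mathcal R(g)=\mathbb E\,\rho(g-Y)=\mathbb E\,\ell_{P_{X,S}}(g).$$
A predictor $g$ is a function of $(X,S)$ and possibly of independent randomness. The letters $F$ and $Q$ denote distribution functions and left-continuous quantile functions.

A *robust loss* is a Lipschitz function $\rho\ge0$ that vanishes only at $0$ and is monotone on each half-line. If $\rho$ is also convex, let $\alpha$ and $-\beta$ be its limiting slopes at $+\infty$ and $-\infty$, and put
$$\tau=\frac{\alpha}{\alpha+\beta},\qquad \tau_0=\min(\tau,1-\tau),\qquad C^\circ=1+\frac1{2\sqrt{\tau(1-\tau)}}.$$
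Thus $C^\circ=2$ for even losses. The quantile loss is $\rho_\tau(t)=\tau t_++(1-\tau)t_-$, and LAD is $2\rho_{1/2}$.

**Definition 2.1** (Huber-Type Loss). A robust loss is of *Huber type* if it is even and has a nondecreasing, concave derivative on $(0,\infty)$.

Examples are $|t|$, $\sqrt{1+t^2}-1$, $\log\cosh t$, and the Huber loss $H_\zeta$, whose derivative is $\psi_\zeta(t)=\max\{-\zeta,\min(t,\zeta)\}$.

### 2.2. The Price of a Ranking

A predictor satisfies DP if it has the same law in every group. Let $\mathcal R_{\rm DP}$ be the infimum of the risk over these predictors.

A *score* is any Borel map $T:\mathcal P\to\mathbb R$. It gives the regression function $f_T=T(P_{X,S})$ and the within-group rank
$$U_T=(1-\xi)F_{f_T|S}(f_T-)+\xi F_{f_T|S}(f_T),$$
where an independent uniform variable $\xi$ breaks ties. Given $S=s$, the rank is uniform and $f_T=Q_{f_T|s}(U_T)$ almost surely (Rüschendorf, 2009). Hence $Q(U_T)$ satisfies DP for every quantile function $Q$.

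**Definition 2.2** (Price). The price $\Pi(T)$ is the smallest constant $C$ such that
$$\inf_Q\mathcal R\big(Q(U_T)\big)\le C\,\mathcal R_{\rm DP}$$
for every law of $(X,S,Y)$. It is infinite if no such constant exists.

Let $T^*(P)$ be any minimizer of $\ell_P$, so that $f_{T^*}=f^*$. When each $F_{f^*|s}$ is continuous, the left side for $T=T^*$ is the risk of the population predictor of Cui et al. (2026).

## 3. Methodology

### 3.1. Rearrangement Along a Score

The next result reduces an upper bound on the price to an inequality for one conditional law at a time.

**Theorem 3.1** (Rearrangement). *Let $c\ge0$ be convex with $c(0)=0$. Suppose that*
$$\ell_P(a)-c\big(a-T(P)\big)\le C\,\ell_P(b)-c\big(b-T(P)\big)\qquad(P\in\mathcal P,\ a,b\in\mathbb R).\tag{1}$$
*For every predictor $g$, the predictor $g^\uparrow=Q_{g|S}(U_T)$ has the same law as $g$ in each group, and $\mathcal R(g^\uparrow)\le C\,\mathcal R(g)$. In particular, $\Pi(T)\le C$.*

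### 3.2. Toy Example: Suboptimality of Ranking by $f^*$

Use LAD, and let $X,S\in\{0,1\}$ be independent fair coins. Set $Y=X$, except in the cell $X=S=1$. In that cell, $Y=1$ with probability $0.49$ and $Y=-0.01$ otherwise. The predictor $g=X$ is fair and has risk $0.51\cdot1.01/4\approx0.129$.

The exceptional cell has median $-0.01$, so $f^*$ puts it at the bottom of its group. The upper ranks then pair a certain outcome $1$ with a certain outcome $0$, which costs at least $1/4$. The lower ranks cost at least $(0.49+0.0051)/4$. Every rank-preserving fair predictor therefore has more than $2.9$ times the risk of $g$.

The minimizer of $\mathbb E|t-Y|^{3/2}$ in the exceptional cell is about $0.47$. Ranking by this score recovers $g$.

### 3.3. The Square-Root Score

For a convex robust loss, define
$$\phi(t)=\operatorname{sign}(t)\sqrt{\rho(t)},\qquad \Gamma^\circ(t)=\int_0^t\phi(u)\,du,\qquad c^\circ(t)=\tfrac23\,\rho\big(\tfrac32t\big).$$
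The *square-root score* $T^\circ(P)$ is the unique solution $t$ of
$$\mathbb E_P\,\phi(t-Y)=0.$$
Equivalently, it minimizes $\mathbb E_P[\Gamma^\circ(t-Y)-\Gamma^\circ(-Y)]$. We write $f^\circ=f_{T^\circ}$.

- **LAD:** $\Gamma^\circ(t)=\frac23|t|^{3/2}$.
- **Quantile:** $\Gamma^\circ(t)=\frac23\big(\sqrt\tau\,t_+^{3/2}+\sqrt{1-\tau}\,t_-^{3/2}\big)$.
- **Huber:** $\Gamma^\circ(t)=t^2/(2\sqrt2)$ for $|t|\le\zeta$, and $\frac23\sqrt\zeta\,(|t|-\zeta/2)^{3/2}+\zeta^2/(6\sqrt2)$ otherwise.

Under additive noise independent of $(X,S)$, all translation-equivariant scores give the same ranks. Replacing $f^*$ by $f^\circ$ therefore leaves the population predictor unchanged in that model.

### 3.4. Estimation Procedure

Assume that the probabilities $\pi_s=\mathbb P(S=s)$ are known. The three steps use independent samples, and only the first needs labels.

**Step 1: Square-Root Regression.** Fit $\widehat f$ with the training loss $\Gamma^\circ$.

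**Step 2: Common Quantiles.** Evaluate $\widehat f$ at $n$ points from each group, obtaining $A_{s,1}\le\dots\le A_{s,n}$. Let $\widehat q_k$ be the smallest minimizer of $q\mapsto\sum_s\pi_s\,c^\circ(q-A_{s,k})$.

**Step 3: Ranking.** For a new point $(X,S)$, let $K$ be the rank of its fitted value among itself and $n-1$ further points of its group, with ties broken at random. Predict $\widehat g=\widehat q_K$.

The use of exchangeable ranks to obtain exact parity follows Chzhen and Schreuder (2022).

## 4. Theoretical Results

### 4.1. Optimality of the Square-Root Score

**Theorem 4.1** (Minimax Ranking). *Let $\rho$ be a robust loss.*

*(i) If $\rho$ is convex, every score has price at least $C^\circ$.*

*(ii) If $\rho$ is a quantile loss or is of Huber type, then $T^\circ$ satisfies (1) with $c=c^\circ$ and $C=C^\circ$. Consequently,*
$$\Pi(T^\circ)=\min_T\Pi(T)=C^\circ.$$

*(iii) If $\rho(t)/t\to0$ as $t\to\infty$, as for the Cauchy and Tukey losses, every score has infinite price.*

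The upper bound holds for any number of groups. Two groups suffice for the lower bounds.

### 4.2. The Choice of Training Loss

**Theorem 4.2** (Price of Standard Scores). *Let $\rho$ be a convex robust loss.*

*(i) $\Pi(T^*)\ge1+1/\tau_0$, with equality for the LAD, Huber and quantile losses.*

*(ii) The mean has price at least $1+1/\tau_0$.*

*(iii) A score obtained by minimizing any convex robust training loss has price at least $1+2(C^\circ-1)$.*

In particular, no choice of the Huber tuning constant in Step 1 brings the price under LAD below 3.

**Theorem 4.3** (Uniqueness). *Let $\rho$ be the LAD loss or a quantile loss. Let $\Gamma:\mathbb R\to\mathbb R$ be convex, with unique minimum $\Gamma(0)=0$. Suppose that $T(P)$ minimizes $\mathbb E_P\Gamma(t-Y)$ for every finitely supported $P$. If $\Pi(T)=C^\circ$, then $\Gamma$ is a positive multiple of $\Gamma^\circ$.*

### 4.3. Trade-off Between Price and Breakdown Point

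The function $\phi$ is unbounded, so gross contamination can move $T^\circ$ arbitrarily far. We now determine what it costs to prevent this. Call $T$ *$\varepsilon$-resistant* if $T(\delta_y)=y$ for all $y$ and
$$\sup_{G\in\mathcal P}\big|T\big((1-\eta)P+\eta G\big)\big|<\infty\qquad(P\in\mathcal P,\ 0\le\eta<\varepsilon).$$
The second condition says that the breakdown point is at least $\varepsilon$.

**Theorem 4.4** (Exact Trade-off). *For the LAD, Huber and quantile losses, and $0<\varepsilon\le1/2$,*
$$\min_{T\ \varepsilon\text{-resistant}}\Pi(T)=\max\Big\{C^\circ,\ 1+\frac{\varepsilon}{(1-\varepsilon)\tau_0}\Big\}.$$

For the LAD and quantile losses, the minimum is attained by clipping $T^\circ(P)$ to $[Q_P(\varepsilon),Q_P(1-\varepsilon)]$. For the LAD and Huber losses, a breakdown point of $1/3$ is free. Beyond it, the price rises from 2 to 3.

### 4.4. Finite-Sample Risk Bound

**Theorem 4.5** (Risk Bound). *Let $\rho$ be as in Theorem 4.1(ii), with Lipschitz constant $c_L$. Condition on any integrable $\widehat f$, and average over the samples in Steps 2 and 3. Then $\widehat g$ satisfies DP, and*
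$$\mathcal R(\widehat g)\le C^\circ\mathcal R_{\rm DP}+2c_L\,\mathbb E|\widehat f-f^\circ|+\frac{3c_L}{\sqrt n}\sum_s\pi_s\int_{\mathbb R}\sqrt{F_{\widehat f|s}(t)\big(1-F_{\widehat f|s}(t)\big)}\,dt.$$

The integrals are finite if $\widehat f$ has a moment of order greater than two. No density or smoothness assumption is needed.

## 5. Extension to Conditional Demographic Parity

Let $W$ be a function of $X$ with finitely many values. Apply Theorem 3.1 with $(S,W)$ in place of $S$, using Theorem 4.1(ii).

**Corollary 5.1.** *Let $\rho$ be as in Theorem 4.1(ii). Consider any constraint that depends only on the conditional laws of the prediction given $(S,W)$. For each feasible $g$, there is a feasible predictor that follows the ranking of $f^\circ$ within each cell of $(S,W)$ and has risk at most $C^\circ\mathcal R(g)$.*

This covers conditional DP, for which the constant is sharp because $W$ may be constant. It also covers every bound on Wasserstein or Kolmogorov–Smirnov unfairness. One fitted score thus serves the entire fairness–risk frontier.

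## 6. Numerical Values

Table 1 evaluates the formulas above. These are worst-case ratios of total risk, and we make no claim about the gain on a particular dataset.

*Table 1. Exact prices, rounded to two decimals.*

| Loss | Ranking by $f^*$ | Best score | Best $1/3$-resistant score |
|---|---|---|---|
| LAD | 3 | 2 | 2 |
| Huber, any $\zeta$ | 3 | 2 | 2 |
| Quantile, $\tau=0.75$ | 5 | 2.15 | 3 |
| Quantile, $\tau=0.99$ | 101 | 6.03 | 51 |
| Cauchy or Tukey | $\infty$ | $\infty$ | $\infty$ |

## A. Proof of Theorem 3.1

We use the following fact (Santambrogio, 2015, Theorem 2.9). For convex $c\ge0$, the comonotone coupling minimizes $\mathbb E\,c(A-B)$ among all couplings of two given laws on $\mathbb R$.

Assume $\mathcal R(g)<\infty$. Taking $a=f_T$ and $b=g$ in (1) shows that $\mathbb E\,c(g-f_T)<\infty$. In each group, $(g^\uparrow,f_T)$ is the comonotone coupling of the laws of $g$ and $f_T$. Hence $\mathbb E\,c(g^\uparrow-f_T)\le\mathbb E\,c(g-f_T)$. Now take $a=g^\uparrow$ and $b=g$ in (1):
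$$\mathcal R(g^\uparrow)\le C\,\mathcal R(g)+\mathbb E\,c(g^\uparrow-f_T)-\mathbb E\,c(g-f_T)\le C\,\mathcal R(g).$$
If $g$ satisfies DP, then $Q_{g|s}$ does not depend on $s$. This gives $\Pi(T)\le C$. $\square$

## B. Proof of Theorem 4.1

### B.1. Lower Bounds

Suppose that $\Pi(T)\le C<\infty$.

**Step 1: Point masses are correctly ordered.** Suppose that $y<y'$ and $T(\delta_y)\ge T(\delta_{y'})$. Let $Y=X$ be uniform on $\{y,y'\}$ and independent of $S$, so that $\mathcal R_{\rm DP}=0$. The law of $Q(U_T)$ given $X=y$ stochastically dominates its law given $X=y'$. Its risk is therefore at least
$$\tfrac12\inf_{a\ge a'}\{\rho(a-y)+\rho(a'-y')\}>0,$$
a contradiction. Hence $y\mapsto T(\delta_y)$ is strictly increasing.

**Step 2: A matching inequality.** Let $T(P_0)<\dots<T(P_N)$ and $b_0<\dots<b_N$. We claim that, for every permutation $\sigma$,
$$\sum_k\ell_{P_k}(b_k)\le C\sum_k\ell_{P_k}(b_{\sigma(k)}).\tag{2}$$

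Let $X$ be uniform on $\{0,\dots,N\}$ and independent of $S\sim\mathrm{Bernoulli}(\pi)$. Set $P_{k,0}=\delta_{b_k}$ and $P_{k,1}=P_k$. Predicting $b_k$ at $(k,0)$ and $b_{\sigma(k)}$ at $(k,1)$ is fair, and has risk $\frac{\pi}{N+1}\sum_k\ell_{P_k}(b_{\sigma(k)})$.

Given $X=k$, the rank $U_T$ has the same law in both groups. Thus
$$\mathcal R\big(Q(U_T)\big)\ge\frac{\pi}{N+1}\sum_k\inf_a\Big\{\frac{1-\pi}{\pi}\rho(a-b_k)+\ell_{P_k}(a)\Big\}.$$
As $\pi\to0$, the $k$th infimum tends to $\ell_{P_k}(b_k)$. Indeed, $\ell_{P_k}$ is continuous and nonnegative, and $\rho$ is bounded away from zero outside each neighborhood of $0$. This proves (2).

For a translation-equivariant score, the ties in this construction are inessential. Include $\xi$ among the covariates and add $\lambda\xi$ to $Y$. For small $\lambda>0$, the score has a continuous law in each group, the ranks are unchanged, and every risk changes by $O(\lambda)$.

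**Step 3: Proof of (iii).** Apply (2) with $P_k=\delta_k$, $b_k=k+1$ and $\sigma(k)=k-1$ modulo $N+1$. This gives $(N+1)\rho(1)\le C\rho(N+1)$, which fails for large $N$ when $\rho$ is sublinear.

**Step 4: A condition on one law.** Now let $\rho$ be convex. Put $t=\sup\{y:T(\delta_y)<T(P)\}$. If $t<z<b$, apply (2) to the laws $(P,\delta_z)$ and the points $(z,b)$. If $b<z<t$, apply it to $(\delta_z,P)$ and $(b,z)$. In both cases the transposition gives $\ell_P(z)+\rho(b-z)\le C\ell_P(b)$.

Since $\rho$ is unbounded in both directions, $t$ is finite. Letting $z\to t$ yields
$$\ell_P(t)+\rho(b-t)\le C\,\ell_P(b)\qquad(b\in\mathbb R),\tag{3}$$
where $b=t$ follows by continuity. If $T(\delta_y)=y$ for all $y$, then $t=T(P)$.

**Step 5: Proof of (i).** Scale $\rho$ so that $\alpha+\beta=1$. Then $\rho(M\,\cdot)/M\to\rho_\tau$ locally uniformly as $M\to\infty$. Fix $\eta\in(0,1)$, put $\omega=\eta/(1-\eta)$, and take $P=(1-\eta)\delta_0+\eta\delta_M$.

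By (3) with $b=0$, the ratio $t/M$ stays bounded. Let $\theta$ be a limit point. Along the corresponding subsequence,
$$\lim\ell_P(t)/M\ge(1-\eta)\tau\theta+\eta(1-\tau)(1-\theta).$$
Divide (3) by $M$ for $b=0$ and $b=M$. Using $\rho_\tau(-\theta)\ge(1-\tau)\theta$ and $\rho_\tau(1-\theta)\ge\tau(1-\theta)$, we obtain
$$\theta\le(C-1)(1-\tau)\,\omega,\qquad 1-\theta\le(C-1)\,\tau/\omega.\tag{4}$$
Adding these at $\omega=\sqrt{\tau/(1-\tau)}$ gives $C\ge C^\circ$.

### B.2. Upper Bound for Quantile Losses

Here $c^\circ=\rho=\rho_\tau$. Subadditivity gives $\ell_P(a)-\rho(a-t)\le\ell_P(t)$. It therefore suffices to show that $D(t,b)\le(C-1)\ell_P(b)$ at $t=T(P)$, where
$$D(t,b)=\ell_P(t)+\rho(b-t)-\ell_P(b)=\begin{cases}\int_t^bP(Y>a)\,da,&b\ge t,\\[2pt] \int_b^tP(Y<a)\,da,&b\le t.\end{cases}\tag{5}$$
The second equality holds because $\ell_P'(a)=\tau-P(Y>a)$ almost everywhere.

Translate so that $T^\circ(P)=0$. Then $\sqrt\tau\,\mathbb E\sqrt{Y_-}=\sqrt{1-\tau}\,\mathbb E\sqrt{Y_+}$. For $b\ge0$,
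$$D(0,b)=\mathbb E\min(Y_+,b)\le\mathbb E\sqrt{bY_+}=\sqrt{\tfrac{\tau}{1-\tau}}\;\mathbb E\sqrt{bY_-}\le\tfrac12\sqrt{\tfrac{\tau}{1-\tau}}\;\mathbb E(b-Y)_+.$$
Since $\tau\,\mathbb E(b-Y)_+\le\ell_P(b)$, the last expression is at most $(C^\circ-1)\ell_P(b)$. Reflection exchanges $\tau$ and $1-\tau$ and gives the case $b\le0$.

### B.3. Upper Bound for Huber-Type Losses

Write $c=c^\circ$, $d=c-\rho$, and $\psi=\rho'$ on $(0,\infty)$.

**Step 1: Three properties of the loss.** Since $\psi$ is nonnegative, nondecreasing and concave,
$$\lambda\rho(t)\le\rho(\lambda t)\le\lambda^2\rho(t)\qquad(\lambda\ge1).\tag{6}$$
Hence $0\le d\le\rho/2$. Also $\phi(t)/t$ is nonincreasing for $t>0$, so $\phi$ is subadditive on $[0,\infty)$.

For $z\ge0$ and $t>0$, put $I(z,t)=\rho(z+t)-\rho(z)-\rho(t)$. As a function of $z$, it vanishes at $0$ and has the nonnegative, nonincreasing derivative $\psi(z+t)-\psi(z)$. Moreover,
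$$I(t,t)-3d(t)=\rho(2t)+\rho(t)-2\rho(3t/2)\ge0.$$
It follows that
$$I(z,t)\ge3d(t)\min(1,z/t).\tag{7}$$

Let $k$ be the right derivative of $\psi$. It decreases to zero, so $k(t)=\nu((t,\infty))$ for a measure $\nu$ on $(0,\infty)$. Integrating twice gives
$$\rho(t)=\psi(0+)\,|t|+\int H_\zeta(t)\,\nu(d\zeta).\tag{8}$$
We have $k(t)\rho(t)\le\int_0^tk\psi\le\psi(t)^2/2$, which means $\sqrt k\le\sqrt2\,\phi'$. For $0\le w\le x$, we also have $\psi_\zeta(x)-\psi_\zeta(w)=\int_w^x\mathbb I(\zeta>t)\,dt$. Minkowski's integral inequality now gives
$$\int\big(\psi_\zeta(x)-\psi_\zeta(w)\big)^2\,\nu(d\zeta)\le\Big(\int_w^x\sqrt{k(t)}\,dt\Big)^2\le2\big(\phi(x)-\phi(w)\big)^2.\tag{9}$$

**Step 2: Reduction to two atoms.** After a translation, we must prove
$$\ell_P(a)-c(a)\le2\ell_P(b)-c(b)\quad\text{whenever }\mathbb E_P\,\phi(Y)=0.\tag{10}$$
This holds for $P=\delta_0$, because $\rho\le c\le2\rho$. For any other such $P$, put $\mu=\mathbb E\,\phi(Y)_+>0$. Then
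$$P=P(\{0\})\,\delta_0+\frac1\mu\int_{y>0}\int_{y'<0}\big\{|\phi(y')|\,\delta_y+\phi(y)\,\delta_{y'}\big\}\,P(dy')\,P(dy).$$
So $P$ is a mixture of $\delta_0$ and two-point laws under which $\phi$ has mean zero. Since (10) is affine in $P$, it suffices to treat those laws.

By reflection, we may assume
$$P=p\,\delta_x+q\,\delta_{-w},\qquad x\ge w>0,\qquad p\,\phi(x)=q\,\phi(w).$$
Scale $\rho$ so that $\rho(w)=1$. Put $r=\phi(x)\ge1$, $\gamma=q-p$ and $\ell=\ell_P$. Then
$$p=\frac1{r+1},\qquad q=\frac r{r+1},\qquad\gamma=\frac{r-1}{r+1},\qquad\ell(0)=r,\qquad rw\le x\le r^2w,$$
where the last bounds come from (6). We show that the number $r+2q\gamma^2$ separates the two sides of (10).

**Step 3: The left side is at most $r+2q\gamma^2$.** The function $\ell-c$ is linear in $\rho$, so we use (8). The component $|t|$ contributes a multiple of $\mathbb E|a-Y|-|a|$, which is largest at $a=0$.

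Let $\ell_\zeta$ and $c_\zeta$ correspond to $H_\zeta$, and put $G_\zeta=\ell_\zeta-c_\zeta$. We have $|\ell_\zeta'|\le\zeta$ and $c_\zeta'(a)=\psi_\zeta(3a/2)$. Therefore, for $a>0$,
$$G_\zeta'(a)\le\big(\ell_\zeta'(a)-\tfrac32a\big)_+,\qquad -G_\zeta'(-a)\le\big(-\ell_\zeta'(-a)-\tfrac32a\big)_+.\tag{11}$$
The derivative $\ell_\zeta'$ is 1-Lipschitz, and its value at $0$ is $m=q\psi_\zeta(w)-p\psi_\zeta(x)$.

*Negative arguments.* From $x\le r^2w$ we get $p^2\psi_\zeta(x)\le q^2\psi_\zeta(w)$. This is equivalent to $-m\le pq\{\psi_\zeta(x)-\psi_\zeta(w)\}$. By (11),
$$G_\zeta(-a)-G_\zeta(0)\le\int_0^\infty(-m-u/2)_+\,du\le p^2q^2\{\psi_\zeta(x)-\psi_\zeta(w)\}^2.$$
By (9), the $\nu$-integral of the right side is at most $2p^2q^2(r-1)^2=2q^2\gamma^2\le2q\gamma^2$.

*Positive arguments.* If $a\le x-w$, then
$$\ell_\zeta'(a)=q\psi_\zeta(w+a)-p\psi_\zeta(x-a)\le\gamma\psi_\zeta(w)+qa.$$
If $a>x-w$, then $m\le\gamma w\le(r-1)w/2\le a/2$, and so $\ell_\zeta'(a)\le3a/2$. In both cases (11) gives $G_\zeta'(a)\le\big(\gamma\psi_\zeta(w)-(\frac12+p)a\big)_+$. Hence
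$$G_\zeta(a)-G_\zeta(0)\le\frac{\gamma^2\psi_\zeta(w)^2}{1+2p}\le q\gamma^2\psi_\zeta(w)^2,$$
because $q(1+2p)\ge1$ for $p\le1/2$. By (9) on the interval $[0,w]$, the $\nu$-integral is again at most $2q\gamma^2$.

Since $\ell(0)-c(0)=r$, Step 3 is complete.

**Step 4: The right side is at least $r+2q\gamma^2$.** By continuity, assume $t=|b|>0$, and put $v=\phi(t)$. For the atom $y$ with the same sign as $b$, subadditivity of $\phi$ gives
$$2\rho(b-y)\ge\{\phi(y)-\phi(b)\}^2+\{\phi(|y|)-v\}^2.$$
For the atom $y$ of opposite sign, expanding the squares gives
$$2\rho(b-y)=\{\phi(y)-\phi(b)\}^2+\{\phi(|y|)-v\}^2+2I(|y|,t).$$
The variable $\phi(Y)$ has mean $0$ and second moment $r$. The variable $\phi(|Y|)$ has mean $2q$ and variance $r\gamma^2$. Since $q\ge p$ and $px\ge qw$, inequality (7) shows that both $qI(w,t)$ and $pI(x,t)$ are at least $3d(t)\min(p,qw/t)$.

Average over the two atoms and subtract $c(b)=v^2+d(t)$. This gives
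$$2\ell(b)-c(b)\ge r+r\gamma^2+(v-2q)^2-\Delta,\qquad\Delta=d(t)\max\{1-6p,\ 1-6qw/t\}.$$
Because $r-2q=r\gamma$, it remains to prove
$$(v-2q)^2-\Delta\ge-r\gamma^3=-\frac{r(r-1)^3}{(r+1)^3}.\tag{12}$$
This is immediate if $\Delta\le0$. Otherwise we use $d(t)\le v^2/2$, together with
$$(v-2q)^2-\lambda v^2\ge-4q^2\lambda/(1-\lambda)\qquad(0\le\lambda<1).$$

*Case 1: $\Delta=(1-6p)\,d(t)>0$.* Then $r>5$. Taking $\lambda=(1-6p)/2$ gives
$$(v-2q)^2-\Delta\ge-\frac{4r^2(r-5)}{(r+1)^2(r+7)}.$$
This implies (12), since $4\le r-1$, $r(r-5)\le(r-1)^2$ and $r+7\ge r+1$.

*Case 2: $\Delta=(1-6qw/t)\,d(t)>0$.* Then $t>w$, so (6) gives $v^2\ge t/w$. Hence $\Delta\le v^2/2-3q$. Taking $\lambda=1/2$ gives
$$(v-2q)^2-\Delta\ge3q-4q^2=-\frac{r(r-3)}{(r+1)^2}.$$
This implies (12), since $(r-3)(r+1)=(r-1)^2-4\le(r-1)^3$.

Steps 3 and 4 prove (10). Together with Section B.2, Theorem 3.1 and part (i), this proves part (ii). $\square$

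## C. Proof of Theorem 4.2

**Step 1: Lower bounds.** Each score in the statement satisfies $T(\delta_y)=y$. Thus $\theta$ in (4) is a limit point of $T(P)/M$.

Suppose that $T$ minimizes a convex robust loss whose limiting slopes have parameter $\tau'$. Then $\theta$ minimizes $(1-\eta)\rho_{\tau'}(\theta)+\eta\rho_{\tau'}(\theta-1)$. So $\theta=0$ for $\eta<\tau'$, and $\theta=1$ for $\eta>\tau'$. Let $\eta\to\tau'$ from each side in (4), and put $\omega'=\tau'/(1-\tau')$. We find
$$C-1\ge\max\Big\{\frac{\omega'}{\tau},\ \frac1{(1-\tau)\omega'}\Big\}\ge\frac1{\sqrt{\tau(1-\tau)}}.$$
This proves (iii). When $\tau'=\tau$, the maximum equals $1/\tau_0$, which is the lower bound in (i). For the mean, $\theta=\eta$. Letting $\eta\to0$ and $\eta\to1$ in (4) proves (ii).

**Step 2: Upper bound for quantile losses.** Let $0<\varepsilon<1$. If $b\ge t$ and $P(Y>t)\le\varepsilon$, then $\ell_P(b)\ge\tau(1-\varepsilon)(b-t)$, while $D(t,b)\le\varepsilon(b-t)$ by (5). With the reflected statement, this gives
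$$\begin{aligned}
b\ge t,\ P(Y>t)\le\varepsilon&\implies D(t,b)\le\tfrac{\varepsilon}{(1-\varepsilon)\tau}\,\ell_P(b),\\
b\le t,\ P(Y<t)\le\varepsilon&\implies D(t,b)\le\tfrac{\varepsilon}{(1-\varepsilon)(1-\tau)}\,\ell_P(b).
\end{aligned}\tag{13}$$
A minimizer $t$ of $\ell_P$ satisfies $P(Y>t)\le\tau$ and $P(Y<t)\le1-\tau$. Hence $D(t,b)\le\ell_P(b)/\tau_0$. As in Section B.2, this gives $\Pi(T^*)\le1+1/\tau_0$.

**Step 3: Upper bound for the Huber loss.** Rescale so that $\zeta=1$. The bound follows from Step 2 with $\tau=1/2$ and the next lemma.

**Lemma C.1.** *Let $\rho=H_1$. There is a map $P\mapsto\widetilde P$ on $\mathcal P$ that fixes point masses, satisfies $|Q_{\widetilde P}-Q_P|\le2$, and has the following properties. The function $h(z)=\int|z-y|\,\widetilde P(dy)$ has the same minimizers as $\ell_P$. If $C\ge1$ and $h(t)+|b-t|\le Ch(b)$ for all $b$, then (1) holds at $P$ with $T(P)=t$ and $c=\rho$.*

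*Proof.* Let $V$ be uniform on $[-1,1]$ and independent of $Y\sim P$. Then $\ell_P(a)=\mathbb E|a-Y-V|-\frac12$. The density of $Y+V$ is at most $1/2$, so
$$Q_{\widetilde P}(u):=Q_{Y+V}(u)-(2u-1)$$
is nondecreasing. This defines $\widetilde P$. Point masses are fixed, and $|V|\le1$ gives the bound on quantiles.

For integrable $Z$, the convex conjugate of $z\mapsto\mathbb E|z-Z|$ at $m=2u-1\in[-1,1]$ equals $\int_0^uQ_Z-\int_u^1Q_Z$. It is infinite outside $[-1,1]$. Therefore
$$\ell_P^*(m)=h^*(m)+2u(u-1)+\tfrac12=h^*(m)+\tfrac12m^2.$$
Conjugation turns infimal convolution into addition, so
$$\ell_P(a)=\min_z\{h(z)+\tfrac12(a-z)^2\}.$$
In particular, $h$ and $\ell_P$ have the same minimizers.

The hypothesis and the triangle inequality give $h\le h(t)+|\cdot-t|\le Ch$. Take the infimal convolution of each term with $\frac12(\cdot)^2$. Since $C\ge1$, we obtain $\ell_P\le h(t)+H_1(\cdot-t)\le C\ell_P$, which implies (1). $\square$

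## D. Proof of Theorem 4.3

For $u,v>0$, let $A(u)=\Gamma'_+(u)$ and $B(v)=-\Gamma'_+(-v)$. Both are positive. Put $\omega_0=\sqrt{\tau/(1-\tau)}$.

Take $P=(1-\eta)\delta_{-u}+\eta\delta_v$ and $\theta=(T(P)+u)/(u+v)$. Since $\rho$ is positively homogeneous, (3) at $b=-u$ and $b=v$ gives (4) without passing to a limit. With $C=C^\circ$, it reads
$$\theta\le\frac{\omega}{2\omega_0},\qquad1-\theta\le\frac{\omega_0}{2\omega}.$$

The training objective has the subgradient $(1-\eta)A(u)-\eta B(v)$ at zero. Thus $T(P)\ge0$ when $\omega>A(u)/B(v)$, and $T(P)\le0$ when $\omega<A(u)/B(v)$. Letting $\omega$ tend to this ratio from each side gives
$$\frac{2u}{u+v}\le\frac{A(u)}{\omega_0B(v)}\le\frac{u+v}{2v}.$$
Setting $u=v$ shows that $A=\omega_0B$. Hence $A(u)/A(v)\le(1+u/v)/2$. Multiply this bound along a geometric progression from $v$ to $u$ with $N$ steps:
$$\frac{A(u)}{A(v)}\le\Big(\frac{1+(u/v)^{1/N}}2\Big)^N\longrightarrow\sqrt{u/v}.$$
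Exchanging $u$ and $v$ gives equality. So $A(u)=\lambda\sqrt{\tau u}$ and $B(v)=\lambda\sqrt{(1-\tau)v}$ for some $\lambda>0$. Integration completes the proof. $\square$

## E. Proof of Theorem 4.4

**Step 1: Lower bound.** If $T$ is $\varepsilon$-resistant and $\eta<\varepsilon$, then $\theta=0$ in (4). Letting $\eta\uparrow\varepsilon$ gives $C-1\ge\varepsilon/\{(1-\varepsilon)\tau\}$. Placing the contamination at $-M$ gives the same bound with $1-\tau$ in place of $\tau$. Theorem 4.1(i) supplies the other term of the maximum.

**Step 2: Quantile losses.** Let $t=T_\varepsilon(P)$ be the projection of $t^\circ=T^\circ(P)$ onto $[Q_P(\varepsilon),Q_P(1-\varepsilon)]$. This score fixes point masses. Under contamination of size $\eta<\varepsilon$, it stays between $Q_P\big(\frac{\varepsilon-\eta}{1-\eta}\big)$ and $Q_P\big(\frac{1-\varepsilon}{1-\eta}\big)$. It is therefore $\varepsilon$-resistant.

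If $t$ lies between $b$ and $t^\circ$, then (5) and Section B.2 give
$$D(t,b)\le D(t^\circ,b)\le(C^\circ-1)\ell_P(b).$$
Otherwise, either $t=Q_P(1-\varepsilon)<b$ or $t=Q_P(\varepsilon)>b$, and (13) applies. In every case $D(t,b)\le(C-1)\ell_P(b)$, where $C$ is the stated maximum. Theorem 3.1 gives $\Pi(T_\varepsilon)\le C$.

**Step 3: Huber loss.** Use the score $P\mapsto T_\varepsilon(\widetilde P)$, where $T_\varepsilon$ is the LAD score of Step 2. It is $\varepsilon$-resistant because $|Q_{\widetilde P}-Q_P|\le2$ and point masses are fixed. Lemma C.1 transfers the bound on its price. $\square$

## F. Proof of Theorem 4.5

Given $S=s$, the rank $K$ is uniform on $\{1,\dots,n\}$. It is independent of the sample in Step 2 and of the order statistics of the $n$ values in Step 3. In particular, $\widehat g$ satisfies DP.

Let $g$ be any DP predictor with finite risk, and write $c=c^\circ$. This function is $c_L$-Lipschitz, so (1) gives
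$$\mathcal R(\widehat g)\le C^\circ\mathcal R(g)+\mathbb E\,c(\widehat g-\widehat f)-\mathbb E\,c(g-\widehat f)+2c_L\,\mathbb E|\widehat f-f^\circ|.\tag{14}$$

Let $Q_s=Q_{\widehat f|s}$. Let $Q_s^A$ and $Q_s^B$ be the empirical quantile functions of the $n$ values of group $s$ in Steps 2 and 3, where the latter include the new point. They have the same distribution. Put
$$\widehat Q(u)=\widehat q_{\lceil nu\rceil},\qquad e=\sum_s\pi_s\,\mathbb E\int_0^1|Q_s^A-Q_s|.$$
Then
$$\begin{aligned}
\mathbb E\,c(\widehat g-\widehat f)&=\sum_s\pi_s\,\mathbb E\int_0^1c(\widehat Q-Q_s^B)\\
&\le\sum_s\pi_s\,\mathbb E\int_0^1c(\widehat Q-Q_s^A)+2c_Le\\
&\le\sum_s\pi_s\,\mathbb E\int_0^1c(Q_g-Q_s^A)+2c_Le\\
&\le\sum_s\pi_s\int_0^1c(Q_g-Q_s)+3c_Le\\
&\le\mathbb E\,c(g-\widehat f)+3c_Le.
\end{aligned}$$
The second inequality uses the definition of $\widehat q_k$. The last uses the optimality of the comonotone coupling.

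Finally, $\int_0^1|Q_s^A-Q_s|$ equals the $L^1$ distance between the corresponding distribution functions. The empirical distribution function has variance $F_{\widehat f|s}(t)(1-F_{\widehat f|s}(t))/n$ at $t$. By the Cauchy–Schwarz inequality,
$$e\le\frac1{\sqrt n}\sum_s\pi_s\int_{\mathbb R}\sqrt{F_{\widehat f|s}(t)\big(1-F_{\widehat f|s}(t)\big)}\,dt.$$
Substitute into (14) and take the infimum over $g$. $\square$
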